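# Maximin efficient designs for discrete choice models via graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally $D$-optimal design for a discrete choice experiment depends on the parameter that the experiment is meant to estimate. We ask how much $D$-efficiency can be guaranteed without knowing this parameter. For every number $m$ of alternatives and every choice set size $k$, we find the best possible guarantee in closed form. It is attained only by the complete design with equal weights, and for fixed $k$ it is asymptotic to $k(k-1)e^{2-k}/m$. We then show that knowing the ranking of the alternatives removes this decay. An explicit design with $m-1$ observations has $D$-efficiency above $1/8$ for all $m$, all $k$ and all parameters with that ranking. Its worst-case efficiency tends to $1/2$ for paired comparisons, and to $e^{-\gamma}\approx 0.56$ when $k\to\infty$ and $k/m\to0$.

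## 1. Introduction

In a discrete choice experiment, a respondent sees $k$ out of $m$ alternatives and selects one. In the multinomial logit model, alternative $u$ is selected with probability proportional to an unknown attractiveness $\pi_u$. The case $k=2$ is the Bradley–Terry model. The information matrix depends on $\pi$, and so does the $D$-optimal design.

Röttger, Kahle and Schwabe (2022) treat the information matrix as a graph Laplacian, derive a dual of the $D$-criterion and use it to compute locally optimal designs. Lee and Oh (2026) study locally optimal designs for alternatives with features. In the computations of Röttger et al., the complete design with equal weights loses efficiency as the $\pi_u$ move apart. This raises two questions. How far can its efficiency fall? And what must be known about $\pi$ to prevent the loss?

The first question concerns maximin efficiency (Dette, 1997). Graßhoff and Schwabe (2008) proposed maximin efficient designs for small Bradley–Terry models, and Kahle, Röttger and Schwabe (2021) compare uniform and locally optimal paired comparison designs. For a $2^2$ experiment with binary response, Yang, Mandal and Majumdar (2010) show that the uniform design is maximin and compute its worst-case efficiency. In our model, symmetry also makes the complete design maximin. The difficulty is to find its worst-case efficiency. This is easy for $k=2$, where each observation has an information matrix of rank one. We know of no earlier determination for $k\ge3$.

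Our main result, Theorem 2, is that for all $2\le k<m$,

$$
\max_\xi\ \inf_\pi\ \operatorname{eff}(\xi,\pi)=\mathcal E(m,k):=\frac{m-1}{\binom mk}\left(\frac{1}{(k-1)^{k-1}}\prod_{i=k-1}^{m-2}\binom{i}{k-2}\right)^{\frac1{m-1}}. \tag{1}
$$

The proof combines two bounds that hold on the whole parameter space.

1. An explicit feasible point of the dual problem bounds the determinant of every design from above.
2. Adding the alternatives one at a time, from the weakest to the strongest, bounds the determinant of the complete design from below.

The parameter cancels in the quotient of these bounds.

For the second question, we show that the ranking of the $\pi_u$ suffices. Presenting every $k$ consecutive alternatives of the ranking guarantees an efficiency that is bounded away from zero, uniformly in $m$ and $k$ (Theorem 7).

Several of our tools come from earlier work. The dual problem is that of Röttger et al. The simultaneous diagonalization of nested sets, and the representation of a Laplacian as a sum of projections, appear in unweighted form in Ho's (2026) proof of the Ferrers bound; see also Ehrenborg and van Willigenburg (2004). Lemma 8 uses the argument of the maximal theorem of Hardy and Littlewood (1930).

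Sections 3 and 4 contain the two theorems, and Section 5 treats paired comparisons. Section 6 compares the results with published computations. The proofs are in the appendix.

## 2. Preliminaries

### 2.1. Model and information matrix

Let $2\le k<m$ and $\pi\in\mathbb R_{>0}^m$. A *choice set* is a $k$-subset of $[m]=\{1,\dots,m\}$. For any nonempty $C\subseteq[m]$ and $x\in\mathbb R^m$, put

$$
\pi(C)=\sum_{u\in C}\pi_u,\qquad \bar x_C=\frac1{\pi(C)}\sum_{u\in C}\pi_ux_u .
$$

Alternative $u\in C$ is selected with probability $\pi_u/\pi(C)$. The information matrix $M(C)$ for $\log\pi$ is the Laplacian of the complete graph on $C$ with edge weights $\pi_u\pi_v/\pi(C)^2$.

We write $K[x]=x^TKx$ and $C_{>j}=\{u\in C:u>j\}$, and similarly for other inequalities. Then

$$
M(C)[x]=\sum_{u\in C}\frac{\pi_u}{\pi(C)}(x_u-\bar x_C)^2
=\sum_{j\in C,\ j<\max C}\frac{\pi_j\,\pi(C_{>j})}{\pi(C)\,\pi(C_{\ge j})}\,(x_j-\bar x_{C_{>j}})^2 . \tag{2}
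$$

The second form follows by splitting off one alternative at a time from the variance.

We call $\pi$ *ordered* if $\pi_1\ge\dots\ge\pi_m$. Throughout,

$$
n=m-k+1,\qquad V_j=\{j,\dots,m\},\qquad S_j=\pi(V_j).
$$

The *windows* are the choice sets $W_i=\{i,\dots,i+k-1\}$ for $1\le i\le n$. The last window is $W=W_n=V_n$.

### 2.2. Graph Laplacians

For a positive semidefinite matrix $K$ with $K\mathbf 1=0$, let $\tau(K)$ be the determinant after deleting one row and the corresponding column. It is monotone in the Loewner order. A matrix built from a subset of the alternatives is regarded as a matrix on that subset.

For a Laplacian with edge weights $Q_{uv}$, Kirchhoff's theorem gives $\tau=\sum_T\prod_{uv\in T}Q_{uv}$, where $T$ runs over the spanning trees. In particular, the weighted Cayley formula gives

$$
\tau(M(W))=S_n^{-k}\prod_{u\in W}\pi_u. \tag{3}
$$

Let $K$ and $E$ be two such positive semidefinite matrices, with $\tau(K)>0$, and let $K^+$ be the pseudoinverse of $K$. Simultaneous diagonalization shows that, for nonconstant $x$,

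$$
\tau(K+E)\ge\tau(K)\bigl(1+\operatorname{tr}(K^+E)\bigr),\qquad \operatorname{tr}(K^+E)\ge \frac{E[x]}{K[x]}. \tag{4}
$$

We also use the *exchange property*. Given spanning trees $T$ and $T_0$, there is a bijection $T\to T_0$ that sends each edge $uv$ to an edge on the path from $u$ to $v$ in $T_0$. To obtain it, take a nonzero term in the determinant of the change of basis between their incidence vectors.

### 2.3. Design

A design $\xi$ is a probability distribution on the choice sets. Its information matrix is $M(\xi)=\sum_C\xi(C)M(C)$, and its $D$-efficiency is

$$
\operatorname{eff}(\xi,\pi)=\left(\frac{\tau(M(\xi))}{\max_\eta\tau(M(\eta))}\right)^{1/(m-1)} .
$$

The *complete design* $\bar\xi$ gives equal weight to all choice sets. The *window design* $\xi_{\rm win}$ gives weight $1/(m-1)$ to each of $W_1,\dots,W_{n-1}$ and weight $(k-1)/(m-1)$ to $W$. It can be realized exactly with $m-1$ observations.

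We use the dual problem only through weak duality, in the following form.

**Lemma 1.** *Let $X$ be a centered random vector in $\mathbb R^m$, and let $\Sigma$ be the covariance matrix of $(X_u-X_m)_{u<m}$. If $\mathbb E\,M(C)[X]\le1$ for every choice set $C$, then every design satisfies*

$$
(m-1)^{m-1}\,\tau(M(\xi))\,\det\Sigma\le1 .
$$

Indeed, the product of $\Sigma$ and the reduced information matrix has nonnegative eigenvalues with sum $\mathbb E\,M(\xi)[X]\le1$. The lemma is the inequality of arithmetic and geometric means for these eigenvalues. We call such a vector $X$ *feasible*.

## 3. Maximin designs for discrete choice models

We say that ordered parameters *separate* if $\max_j\pi_{j+1}/\pi_j\to0$.

**Theorem 2.** *Let $2\le k<m$.*

1. *The complete design satisfies $\inf_\pi\operatorname{eff}(\bar\xi,\pi)=\mathcal E(m,k)$.*
2. *Every other design has a strictly smaller infimum.*
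3. *As the parameters separate, $\operatorname{eff}(\bar\xi,\pi)\to\mathcal E(m,k)$ and $\operatorname{eff}(\xi_{\rm win},\pi)\to1$.*

The value $\mathcal E(m,k)$ comes from the following limit. For $j<n$, let $w_j(\xi)$ be the total weight of the choice sets whose two smallest elements are $j$ and $j+1$. There are

$$
N_j=\binom{m-j-1}{k-2}
$$

such sets. Put $\ell(\xi)=\xi(W)^{k-1}\prod_{j<n}w_j(\xi)$.

**Lemma 3.** *As the parameters separate, $\tau(M(\xi))/\tau(M(\xi_{\rm win}))\to\ell(\xi)/\ell(\xi_{\rm win})$ for every design $\xi$.*

For the complete design this limit is $\mathcal E(m,k)^{m-1}$. The main work is to show that no other parameter is worse.

The $k-1$ weakest alternatives can only be presented together with a stronger one, so the last window needs a correction factor. For ordered $\pi$, let $S=S_n/\pi_{n-1}\in(0,k]$ and

$$
\kappa_*=\begin{cases}1-S/4,& S\le1,\\ 3/(k+1),& S>1.\end{cases}
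$$

**Proposition 4.** *Let $k\ge3$, let $\pi$ be ordered, and let $\alpha,\kappa>0$. Suppose that $(\alpha,\kappa)=(1,\kappa_*)$ or that $\alpha+\kappa=1$. Then every design satisfies*

$$
(m-1)^{m-1}\,\tau(M(\xi))\le\frac{(k-1)^{k-1}}{\alpha^{m-k}\,\kappa^{k-1}}\,\frac{S_n}{S_1}\,\tau(M(W)).
$$

For the lower bound, let $K_j$ be the sum of $M(C)$ over all choice sets $C\subseteq V_j$. Thus $K_n=M(W)$ and $K_1=\binom mkM(\bar\xi)$.

**Proposition 5.** *Let $k\ge3$ and let $\pi$ be ordered. For every $j<n$,*

$$
\tau(K_j)\ge N_j\,\frac{S_{j+1}}{S_j}\,\tau(K_{j+1}).
$$

*For $j=n-1$, this remains true when the right side is multiplied by $\kappa_*^{1-k}$.*

Stirling's formula and Lemma 3 give the following consequences.

**Corollary 6.** *For fixed $k$ and $m\to\infty$,*

$$
\mathcal E(m,k)\sim \frac{k(k-1)e^{2-k}}{m}.
$$

*A design that omits any choice set has worst-case efficiency zero.*

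For the last statement, relabel the alternatives so that the omitted set is $W$.

## 4. Designs for a known ranking

Suppose now that the ranking is known, so that only ordered parameters need to be considered. Define

$$
\mathcal W(m,k)=\inf_{\pi\text{ ordered}}\operatorname{eff}(\xi_{\rm win},\pi),\qquad I(\alpha)=\int_0^\alpha\log\log\frac1{1-u}\,du .
$$

Then $I(1)=-\gamma$, where $\gamma$ is Euler's constant.

**Theorem 7.** *For all $2\le k<m$ we have $\mathcal W(m,k)>1/8$. More precisely, for $k\ge3$,*

$$
\mathcal W(m,k)\ge(\sigma_k\alpha)^\alpha(1-\alpha)^{1-\alpha}e^{I(\alpha)},\qquad
\alpha=\frac{m-k}{m-1},\quad\sigma_k=\Bigl(1-\frac1k\Bigr)k^{-\frac1{k-1}} . \tag{5}
$$

*If $k\to\infty$ and $k/m\to0$, then $\mathcal W(m,k)\to e^{-\gamma}$.*

By Lemma 3, a design whose efficiency is bounded away from zero on the ordered parameters has $\ell(\xi)>0$. It therefore uses at least $m-k+1$ choice sets. The window design has exactly this many.

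Euler's constant enters through the next inequality. Row $i$ describes how the $i$-th window spreads its information over the alternatives. When the rows are nonincreasing, the column sums cannot be very uneven.

**Lemma 8.** *Let $1\le N<L$. For each $i\le N$, let $b_{ii}\ge b_{i,i+1}\ge\dots\ge b_{iL}\ge0$ have sum at least one. Then*

$$
\prod_{j=1}^N\ \sum_{i\le j}b_{ij}\ \ge\ e^{L\,I(N/L)} .
$$

We do not expect the constant $1/8$ to be sharp, and we do not claim that the window design is maximin on the ordered parameters.

## 5. Bradley–Terry paired comparison model

For $k=2$, formula (1) reduces to $\mathcal E(m,2)=2/m$. The window design is the path that compares neighbors in the ranking. Kahle et al. (2021) describe the parameters at which this path is optimal. Its efficiency can be bounded sharply on all ordered parameters.

**Proposition 9.** *We have $\mathcal W(m,2)=\frac12\,m^{1/(m-1)}$, and the infimum is attained at $\pi=\mathbf 1$.*

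## 6. Applications

The table lists rounded values of $\mathcal E(m,k)$. Each efficiency is relative to the optimal design with the same choice set size.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| $m=6$ | 0.333 | 0.358 | 0.307 | 0.363 |
| $m=8$ | 0.250 | 0.262 | 0.193 | 0.147 |
| $m=10$ | 0.200 | 0.209 | 0.145 | 0.094 |

### 6.1. A line in parameter space

For $m=6$ and $k=3$, Röttger et al. (2022, Section 6.4) compute efficiencies along $\pi=(t,t^{1/2},t^{5/4},t^{7/4},t^{3/4},1)$. As $t\to\infty$, these parameters separate with ranking $4,3,1,5,2,6$. By Theorem 2, the efficiency of the complete design tends to $6^{1/5}/4\approx0.358$, and it is never smaller at any parameter.

The windows for this ranking are $\{4,3,1\}$, $\{3,1,5\}$, $\{1,5,2\}$ and $\{5,2,6\}$, with weights $0.2,0.2,0.2,0.4$. The optimal design that they report for $t=e^{10}$ has exactly this support, with weights $0.201$, $0.215$, $0.192$ and $0.392$.

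### 6.2. Two data sets

The climate change study analyzed in the same paper has $m=6$ and $k=4$, and uses 9 of the 15 choice sets. Its worst-case efficiency is therefore zero, while the complete design guarantees $0.307$.

The cricket data have $m=13$ and $k=2$. A round robin guarantees $2/13\approx0.154$. If the ranking of the teams is known, matches between neighbors guarantee $0.619$.

## Appendix A. Proof of Lemma 3

Let $T_0$ be the tree with edges $\{j,j+1\}$ for $j<n$ and $\{n,v\}$ for $v>n$. For $u<v$, put

$$
\rho_{uv}=\pi_u\pi_v/\pi_{\min(u,n)}^2 .
$$

On the edges of $T_0$ we have $\rho\le q:=\max_j\pi_{j+1}/\pi_j$. For every other pair, $\rho_{uv}$ is the product of $\rho$ along the path from $u$ to $v$ in $T_0$. By the exchange property, $\prod_T\rho\le q\prod_{T_0}\rho$ for every spanning tree $T\ne T_0$.

Every choice set containing $u$ has an element that is at most $\min(u,n)$. Hence the edge weights of $M(\xi)$ satisfy $Q_{uv}\le\rho_{uv}$. For an edge $uv$ of $T_0$, the ratio $Q_{uv}/\rho_{uv}$ tends to the total weight of the choice sets that have minimum $u$ and contain $v$. This is $w_u(\xi)$ if $u<n$ and $\xi(W)$ if $u=n$. Kirchhoff's theorem now gives $\tau(M(\xi))/\prod_{T_0}\rho\to\ell(\xi)$. ∎

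## Appendix B. Proof of Proposition 4

Scale $\pi$ so that $\pi_{n-1}=1$. Then $S_n=S$. Put $\mu=\kappa S/(k-1)$. Take independent centered variables $X_u$ for $u\in W$ and $Z_j$ for $j<n$, with

$$
\operatorname{Var}X_u=\mu/\pi_u,\qquad\operatorname{Var}Z_j=\alpha S_j/S_{j+1}.
$$

Define $X_j=\bar X_{V_{j+1}}+Z_j$ for $j=n-1,\dots,1$. This change of variables is unitriangular, so by (3),

$$
\det\Sigma=\frac{\mu^{k-1}S}{\prod_{u\in W}\pi_u}\cdot\alpha^{m-k}\frac{S_1}{S}
=\frac{\alpha^{m-k}\kappa^{k-1}}{(k-1)^{k-1}}\cdot\frac{S_1}{S_n\,\tau(M(W))}.
$$

By Lemma 1, it remains to show that $X$ is feasible.

**The constraints for $\alpha=1$.** We have $\bar X_{V_j}=\bar X_{V_{j+1}}+(\pi_j/S_j)Z_j$. For $u<v$ with $u<n$, and $r=\min(v,n)$, it follows that

$$
X_u-X_v=Z_u+\sum_{u<j<r}\frac{\pi_j}{S_j}Z_j+(\bar X_{V_r}-X_v).
$$

The summands are independent. The first has variance $1+\pi_u/S_{u+1}$, and the term indexed by $j$ has variance $\pi_j/S_{j+1}-\pi_j/S_j$. The last has variance $1-\pi_v/S_v$ if $v<n$, and $\mu/\pi_v-\mu/S$ otherwise. Hence, for all $u<v$,

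$$
\operatorname{Var}(X_u-X_v)=a_u+a_v+\sum_{u\le j<\min(v,n)}\delta_j .
$$

Here $a_u=1$ for $u<n$ and $a_u=\mu/\pi_u$ for $u\in W$, while

$$
\delta_j=\frac{\pi_j-\pi_{j+1}}{S_{j+1}}\quad(j\le n-2),\qquad\delta_{n-1}=\frac{1-\mu}S .
$$

For a choice set $C$ we obtain

$$
\pi(C)^2\,\mathbb E\,M(C)[X]=\sum_{u\in C}a_u\pi_u(\pi(C)-\pi_u)+\sum_{j<n}\delta_j\,\pi(C_{\le j})\,\pi(C_{>j}).
$$

Since $\pi(C_{>j})\le S_{j+1}$, the terms with $j\le n-2$ sum to at most

$$
\sum_{j\le n-2}(\pi_j-\pi_{j+1})\,\pi(C_{\le j})=\sum_{u\in C\setminus W}\pi_u(\pi_u-1).
$$

Put

$$
l=|C\setminus W|,\quad A=\pi(C\setminus W),\quad B=\pi(C\cap W),\quad R=S-B,\quad t=\mu(k-l).
$$

Collecting terms gives

$$
\pi(C)^2\bigl(\mathbb E\,M(C)[X]-1\bigr)\le\Phi:=(t-B)(A+B)-\frac{AR}S-\mu B\Bigl(1+\frac AS\Bigr). \tag{6}
$$

**The case $(\alpha,\kappa)=(1,\kappa_*)$.** For $C=W$ we have $\Phi=(\kappa-1)S^2\le0$. Otherwise $A\ge l\ge R>0$. If $t\le B$, then $\Phi\le0$. So let $t>B$. Then it suffices to prove

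$$
(t-B)(1+B/l)\,S\le R. \tag{7}
$$

If $S\le1$, then $t\le S-S^2/4$, and so $t-B\le R-S^2/4\le R^2/S^2$. Together with $1+B/l\le S/R$, this gives (7).

If $S>1$, then $t=cS$ with $c=3(k-l)/(k^2-1)$. Note that

$$
lc\le\frac{3\lfloor k^2/4\rfloor}{k^2-1}\le\frac45 .
$$

With $z=B/l$ we have $S\le l(1+z)$ and $t-B=cR-(1-c)B\le R\,(c-(1-c)z)$. Thus (7) follows from

$$
f:=l\,\bigl(c-(1-c)z\bigr)(1+z)^2\le1 .
$$

If $c\le1/3$, then $f\le lc(1-2z)(1+z)^2\le1$. Otherwise $l\le2$, and maximizing over $z$ gives $f\le4l/(27(1-c)^2)$. This is below one when $l=2$, since then $c\le2/5$. It is also below one when $l=1$ and $k\ge4$, since then $c\le3/5$.

It remains to treat $k=3$ and $l=1$, where we use (6) directly. Here $\mu=3S/8$ and $t-B=R-S/4$, so

$$
\Phi=A\Bigl(R-\frac S4-\frac RS\Bigr)+B\Bigl(R-\frac{5S}8-\frac{3A}8\Bigr).
$$

We have $R\le1$ and $A,S\ge1$. The first bracket is at most $R-\sqrt R\le0$, and the second is at most $R-1\le0$.

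**The case $\alpha+\kappa=1$.** The covariance of $X$ is linear in $(\alpha,\kappa)$, so it suffices to check feasibility at $(1,0)$ and $(0,1)$. At $(1,0)$ it follows from (6) with $\mu=0$. At $(0,1)$ we have $X_j=\bar X_W$ for all $j<n$. Since $\pi(C)\ge S$,

$$
M(C)[X]\le\frac1{\pi(C)}\sum_{u\in C}\pi_u(X_u-\bar X_W)^2\le M(W)[X],
$$

and the right side has expectation $\mu(k-1)/S=1$. ∎

## Appendix C. Proof of Proposition 5

### C.1. The general step

After discarding the alternatives before $j$ and rescaling, we may assume that $j=1$, $m\ge k+1$ and $\pi_1=1$. In this subsection put

$$
q=\pi_2,\qquad p=\frac{k-2}{m-2},\qquad \bar s=q+p(S_2-q).
$$

Let $D$ range over the $(k-1)$-subsets of $V_2$, and write $s_D=\pi(D)$ and $c_D=s_D/(1+s_D)^2$. Each $u\in V_2$ lies in $N_1$ of these sets. The mean of $s_D$ over them is $\pi_u+p(S_2-\pi_u)\le\bar s$.

By (2),

$$
M(D\cup\{1\})[x]=\frac{s_D}{1+s_D}M(D)[x]+c_D(x_1-\bar x_D)^2 .
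$$

Taking the Schur complement with respect to $x_1$ gives $\tau(K_1)=d\,\tau(K_2+E+F)$, where

$$
d=\sum_Dc_D,\qquad E=\sum_D\frac{s_D}{1+s_D}M(D),\qquad F[x]=\min_{t}\sum_Dc_D(t-\bar x_D)^2 .
$$

We bound the three contributions in turn.

**The factor $d$.** By Jensen's inequality,

$$
d=\sum_{u\in V_2}\pi_u\sum_{D\ni u}\frac1{(1+s_D)^2}\ge\frac{N_1S_2}{(1+\bar s)^2}. \tag{8}
$$

**The matrix $E$.** Fix distinct $u,v\in V_2$. Each $D$ containing $u,v$ lies in $m-k$ choice sets $C\subseteq V_2$. Each such $C$ contains $k-2$ such sets $D$. Since $s_D\le\pi(C)$,

$$
\sum_{D\ni u,v}\frac1{s_D(1+s_D)}\ge\frac{k-2}{m-k}\sum_{\substack{C\subseteq V_2\\ C\ni u,v}}\frac{\pi(C)}{1+\pi(C)}\cdot\frac1{\pi(C)^2}.
$$

As $k\ge3$, we have $\pi(C)\ge\pi_u+2\pi_m$, and therefore

$$
\frac{\pi(C)}{1+\pi(C)}\ge\frac{\pi_u+2\pi_m}{1+\pi_u+2\pi_m}\ge\frac{\pi_u}2+\frac{\pi_m}4 .
$$

The last inequality holds by concavity, because it holds at the three vertices of the triangle $0\le\pi_m\le\pi_u\le1$. Thus the weight of the edge $uv$ in $E$, divided by its weight in $K_2$, is at least $\frac p{1-p}(\pi_u/2+\pi_m/4)$.

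Differentiating Kirchhoff's formula shows that $\operatorname{tr}(K_2^+E)$ is a weighted average, over the spanning trees of $V_2$, of the sum of these ratios over the tree. Root each tree at $m$, and take $u$ to be the endpoint of each edge farther from the root. Since $m\ge4$,

$$
\operatorname{tr}(K_2^+E)\ge\frac p{1-p}\Bigl(\frac{S_2-\pi_m}2+\frac{(m-2)\pi_m}4\Bigr)\ge\frac{pS_2}{2(1-p)}. \tag{9}
$$

**The matrix $F$.** Let $x$ be the unit vector of alternative $2$. Summing over unordered pairs,

$$
d\,F[x]=\sum_{\{D,D'\}}c_Dc_{D'}(\bar x_D-\bar x_{D'})^2\ge\Bigl(\sum_{D\not\ni2}c_D\Bigr)\sum_{D\ni2}\frac{q^2}{s_D(1+s_D)^2}.
$$

Since $q+s_D\ge q(1+s_D)$, we also have

$$
K_2[x]=\sum_{D\not\ni2}\frac{qs_D}{(q+s_D)^2}\le\frac1q\sum_{D\not\ni2}c_D .
$$

By (4) and Jensen's inequality,

$$
d\operatorname{tr}(K_2^+F)\ge\sum_{D\ni2}\frac{q^3}{s_D(1+s_D)^2}\ge\frac{N_1q^3}{\bar s(1+\bar s)^2}. \tag{10}
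$$

**Combining the bounds.** By (4) and (8)–(10),

$$
\frac{\tau(K_1)}{\tau(K_2)}\ge\frac{N_1S_2}{(1+\bar s)^2}\Bigl(1+\frac{pS_2}{2(1-p)}+\frac{q^3}{S_2\bar s}\Bigr).
$$

It suffices to show that the bracket is at least

$$
\frac{(1+\bar s)^2}{1+S_2}=1+\frac{\bar s^2}{S_2}-\frac{(S_2-\bar s)^2}{S_2(1+S_2)} .
$$

Write $S_2=q(1+y)$, $z=py$ and $w=(1-p)y$. Then $\bar s=q(1+z)$, $S_2-\bar s=qw$ and $1+S_2\le2+y$. After subtracting one and multiplying by $S_2/q^2$, it suffices to prove

$$
\frac{p(1+y)^2}{2(1-p)}+\frac{w^2}{2+y}\ge(1+z)^2-\frac1{1+z}.
$$

This is clear for $y=0$. For $y>0$, use $p/(1-p)=z/w$ and $(1+y)^2=4w(1+z)+(1+z-w)^2$. The inequality becomes

$$
z^2+\frac z{2w}(1+z-w)^2+\frac{w^2}{2+y}\ge\frac z{1+z}. \tag{11}
$$

If $y\le3/2$, use $(1+z-w)^2\ge2w(1+z-w)-w^2$. The left side of (11) is then at least

$$
z+2z^2-\tfrac32zw+\tfrac27w^2\ge z,
$$

because $9/4<16/7$.

If $y\ge3/2$, the Cauchy–Schwarz inequality gives $z^2+w^2/(2+y)\ge y^2/(3+y)\ge1/2$. The left side of (11) is then at least $\max(z^2,1/2)\ge z/(1+z)$. This proves the first claim.

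### C.2. The step $j=n-1$

We may now assume that $m=k+1$ and $\pi_1=1$. Then $W=V_2$, $\pi(W)=S$ and $N_1=k-1$. Put $Z=1+S$, $\psi=S/Z$ and $\Pi=\operatorname{diag}(\pi)$.

Consider the $k$-dimensional space $\mathcal H=\{x:\bar x_{[m]}=0\}$ with inner product $\sum_u\pi_ux_uy_u$. For a choice set $C$, the operator $P_C=\pi(C)\Pi^{-1}M(C)$ sends $x$ to the vector that equals $x_u-\bar x_C$ on $C$ and zero elsewhere. It is an orthogonal projection of rank $k-1$. Every pair lies in $k-1$ choice sets, so on $\mathcal H$,

$$
\sum_C\pi(C)P_C=(k-1)Z\,\mathrm{Id}.
$$

Let $\mathcal A=\sum_CP_C/\pi(C)$ be the restriction of $\Pi^{-1}K_1$ to $\mathcal H$. Summing the principal $k\times k$ minors of $\Pi^{-1}K_1$ gives $\det\mathcal A=Z\tau(K_1)/\prod_u\pi_u$. By (3),

$$
\frac{\tau(K_1)}{\tau(K_2)}=\frac{S^k}Z\det\mathcal A .
$$

For $u\in W$ we have $1/(Z-\pi_u)\ge(Z-\pi_u)/Z^2+2\pi_u/Z^2$. Hence $\mathcal A\succeq\mathcal A_0+\mathcal A_1$, where

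$$
\mathcal A_0=\frac{k-1}Z\,\mathrm{Id}+\Bigl(\frac1S-\frac S{Z^2}\Bigr)P_W,\qquad
\mathcal A_1=\frac2{Z^2}\sum_{u\in W}\pi_uP_{[m]\setminus\{u\}} .
$$

Put $g=1+(k-1)\psi-\psi^2$. The operator $\mathcal A_0$ has the simple eigenvalue $(k-1)/Z$, and the larger eigenvalue $g/S$ with multiplicity $k-1$. Also $\operatorname{tr}\mathcal A_1=2(k-1)S/Z^2$. As in (4),

$$
\det\mathcal A\ge\frac{k-1}Z\Bigl(\frac gS\Bigr)^{k-1}\Bigl(1+\frac{2(k-1)\psi^2}g\Bigr).
$$

Therefore $\tau(K_1)/\tau(K_2)\ge(k-1)\psi\,g^{k-2}h$, where

$$
h=(1-\psi)\bigl(1+(k-1)\psi+(2k-3)\psi^2\bigr).
$$

It remains to show that $(\kappa_*g)^{k-2}\,\kappa_*h\ge1$.

If $S\le1$, then $S/2\le\psi\le1/2$. In this range,

$$
g\ge1+\tfrac32\psi,\qquad h\ge1+\psi+\psi^2-3\psi^3\ge1+\tfrac34\psi .
$$

So both $g$ and $h$ are at least $1+3S/8$, and $(1-S/4)(1+3S/8)\ge1$.

If $S>1$, then $1/2<\psi\le k/(k+1)$. Hence $g\ge(2k+1)/4$ and $\kappa_*g\ge21/16$. The function $h$ is concave on this interval. Its values at the endpoints are

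$$
\frac{4k-1}8\qquad\text{and}\qquad\frac{3k^3-2k^2+k+1}{(k+1)^3}.
$$

The second equals $67/64$ for $k=3$ and exceeds $\frac52(\frac45)^3>67/64$ for $k\ge4$. Thus $h\ge67/64$, and

$$
(\kappa_*g)^{k-2}\,\kappa_*h\ge\Bigl(\frac{21}{16}\Bigr)^{k-2}\frac3{k+1}\cdot\frac{67}{64}.
$$

The right side equals $4221/4096$ for $k=3$ and increases with $k$. ∎

## Appendix D. Proof of Theorem 2

We first show that $\operatorname{eff}(\bar\xi,\pi)\ge\mathcal E(m,k)$. By symmetry we may assume that $\pi$ is ordered. For $k\ge3$, multiplying the inequalities of Proposition 5 gives

$$
\tau(K_1)\ge\kappa_*^{1-k}\,\frac{S_n}{S_1}\,\tau(M(W))\prod_{j<n}N_j .
$$

By Proposition 4 with $(\alpha,\kappa)=(1,\kappa_*)$, every design satisfies

$$
(m-1)^{m-1}\tau(M(\xi))\le\frac{(k-1)^{k-1}}{\prod_{j<n}N_j}\,\tau(K_1). \tag{12}
$$

For $k=2$, let $X$ have covariance $K_1^+$. It is feasible, because each $M(C)$ has rank one and $M(C)\preceq K_1$. Lemma 1 then gives (12). Since $K_1=\binom mkM(\bar\xi)$, inequality (12) is the claimed lower bound.

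By Lemma 3, $\operatorname{eff}(\bar\xi,\pi)/\operatorname{eff}(\xi_{\rm win},\pi)\to\mathcal E(m,k)$ as the parameters separate. The numerator is at least $\mathcal E(m,k)$ and the denominator is at most one. This proves parts 1 and 3.

For part 2, let $\xi\ne\bar\xi$, and let $\xi'$ be a uniformly random relabeling of $\xi$. Then $\mathbb E\,w_j(\xi')=w_j(\bar\xi)$ and $\mathbb E\,\xi'(W)=\bar\xi(W)$, and $\xi'(W)$ is not constant. Jensen's inequality gives $\mathbb E\log\ell(\xi')<\log\ell(\bar\xi)$, where $\log0=-\infty$. So some relabeling has $\ell(\xi')<\ell(\bar\xi)$. By Lemma 3 its worst-case efficiency, which equals that of $\xi$, is smaller than $\mathcal E(m,k)$. ∎

## Appendix E. Proof of Lemma 8

We may assume that every row has sum one. Put $r_j=\sum_{i\le j}b_{ij}$ for $j\le N$.

Fix $J\subseteq[N]$ and let $J^c=[L]\setminus J$. For $i\in[L]$, let $f(i)$ be the largest proportion of elements of $J^c$ in an interval $\{i,\dots,l\}$ with $l\le L$. Choosing intervals greedily from the left covers $\{i:f(i)>\lambda\}$ by disjoint intervals in which this proportion exceeds $\lambda$. So this set has at most $|J^c|/\lambda$ elements.

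Row $i$ is a mixture of uniform distributions on intervals starting at $i$, so it gives $J$ mass at least $1-f(i)$. Moreover, $f(i)=1$ for $i>N$. Hence

$$
\sum_{j\in J}r_j\ge L-\sum_{i=1}^Lf(i)\ge L-\int_0^1\min\Bigl(L,\frac{|J^c|}\lambda\Bigr)d\lambda=L\int_0^{|J|/L}\log\frac1{1-u}\,du .
$$

Sort the $r_j$ increasingly, and let $a_j$ be the mean of $\log\frac1{1-u}$ over $[\frac{j-1}L,\frac jL]$. We have shown that all partial sums of $a_j-r_j$ are nonpositive. Since $1/r_j$ is positive and nonincreasing, summation by parts gives

$$
\sum_{j\le N}\log\frac{a_j}{r_j}\le\sum_{j\le N}\frac{a_j-r_j}{r_j}\le0 .
$$

Finally, $\sum_{j\le N}\log a_j\ge L\,I(N/L)$ by Jensen's inequality. ∎

## Appendix F. Proof of Proposition 9

Put $\lambda_{uv}=\pi_u\pi_v/(\pi_u+\pi_v)^2$. For ordered $\pi$ and $u\le j<v$ we have $\lambda_{uv}\le\lambda_{j,j+1}$. By the exchange property, $\prod_{uv\in T}\lambda_{uv}\le\prod_j\lambda_{j,j+1}$ for every spanning tree $T$. Thus, for every design $\xi$, the ratio $\tau(M(\xi))/\tau(M(\xi_{\rm win}))$ is largest at $\pi=\mathbf 1$.

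At that parameter $\bar\xi$ is optimal, by symmetry and concavity. By Cayley's formula, its ratio is $m^{m-2}(2/m)^{m-1}=2^{m-1}/m$. ∎

## Appendix G. Proof of Theorem 7

By Proposition 9 we may assume that $k\ge3$. Put

$$
G=(m-1)M(\xi_{\rm win})=(k-1)M(W)+\sum_{i<n}M(W_i).
$$

### G.1. The lower bound

Expand each $M(W_i)$ with $i<n$ by the second form in (2). Let $c_{ij}$ be the coefficient of the square indexed by $j$, and let $c_{ij}=0$ if there is no such square. Discard the squares with $j\ge n$, and combine those with the same $j$ by convexity. This gives

$$
G[x]\ge(k-1)M(W)[x]+\sum_{j<n}\Bigl(\sum_ic_{ij}\Bigr)(x_j-y_j)^2,
$$

where $y_j$ is a fixed convex combination of $x_{j+1},\dots,x_m$. A unitriangular change of variables yields

$$
\tau(G)\ge(k-1)^{k-1}\tau(M(W))\prod_{j<n}\sum_ic_{ij}.
$$

Put $d_j=\pi(W_j)/\pi(W_{j+1})$, so that $\prod_{j<n}d_j\le S_1/S_n$. Proposition 4 with $\kappa=1-\alpha$ gives

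$$
\operatorname{eff}(\xi_{\rm win},\pi)^{m-1}\ge\alpha^{m-k}(1-\alpha)^{k-1}\prod_{j<n}\sum_ic_{ij}d_j . \tag{13}
$$

Fix $i<n$ and scale $\pi$ so that $\pi(W_i)=1$. For $0\le l\le k-1$, put

$$
p_l=\pi_{i+l},\qquad\varepsilon=p_{k-1},\qquad F_l=p_l+\dots+p_{k-1},\qquad\omega_l=\frac{F_l}{F_l+l\varepsilon}.
$$

Define $b_{i,i+l}=p_l\,\omega_{l+1}/\omega_l$ for $l\le k-2$, and let the later entries of the row be zero. For $j=i+l<n$ with $l\le k-2$, we have $c_{ij}=p_lF_{l+1}/F_l$ and

$$
d_j=1+\frac{\pi_j-\pi_{j+k}}{\pi(W_{j+1})}\ge\frac{F_l+l\varepsilon}{F_{l+1}+(l+1)\varepsilon}.
$$

Hence $c_{ij}d_j\ge b_{ij}$.

*The row is nonincreasing.* Let $l\le k-3$. With the later entries of $p$ fixed,

$$
b_{i,i+l}=\omega_{l+1}\Bigl(p_l+\frac{l\varepsilon\,p_l}{p_l+F_{l+1}}\Bigr)
$$

increases with $p_l$. To compare it with $b_{i,i+l+1}$, we may therefore assume that $p_l=p_{l+1}$. Then

$$
\frac{b_{i,i+l+1}}{b_{i,i+l}}=\frac{\omega_l\,\omega_{l+2}}{\omega_{l+1}^2}
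=\frac{1-\bigl(p_l/F_{l+1}\bigr)^2}{1-\bigl((p_l-\varepsilon)/(F_{l+1}+(l+1)\varepsilon)\bigr)^2}\le1 .
$$

*The row has sum at least $\sigma_k$.* We have $\omega_0=1$. For $1\le r\le k-1$, the bound $F_r\ge(k-r)\varepsilon$ and convexity give $\omega_r\ge1-r/k\ge k^{-r/(k-1)}$. By the inequality of arithmetic and geometric means,

$$
\sum_{l<r}\frac{\omega_{l+1}}{\omega_l}\ge r\,k^{-1/(k-1)} .
$$

The $p_l$ are nonincreasing, so summation by parts bounds the row sum below by $(1-\varepsilon)k^{-1/(k-1)}\ge\sigma_k$.

Apply Lemma 8 to $b_{ij}/\sigma_k$, with $N=m-k$ and $L=m-1$. Together with (13), this proves (5).

By the inequality of geometric and harmonic means,

$$
(\sigma_k\alpha)^\alpha(1-\alpha)^{1-\alpha}\ge\frac{\sigma_k}{1+\sigma_k}\ge\frac{\sigma_3}{1+\sigma_3}=\frac2{2+3\sqrt3}>0.2779 .
$$

The function $I$ is smallest at $1-1/e$, where it equals $\sum_{j\ge1}(-1)^j/(j\cdot j!)>-0.797$. Since $0.2779\,e^{-0.797}>1/8$, the uniform bound follows. If $k\to\infty$ and $k/m\to0$, the right side of (5) tends to $e^{-\gamma}$.

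### G.2. The upper bound

Let $b=k-1$ and $t=\lfloor(m-k)/b\rfloor$. Divide $[m]$ into $t$ consecutive groups of size $b$, followed by singletons. Give the members of the $r$-th group attractiveness $\varepsilon^r$, and let $\varepsilon\to0$.

As in Appendix A, only the trees that maximize $\prod_T\rho$ contribute to leading order. These consist of a spanning tree in each group, one edge between each two consecutive groups up to $\{n\}$, and the edges $\{n,v\}$ for $v>n$. The leading term of $\tau$ is therefore a product of the corresponding factors.

Consider a group of size $b$, followed by a group of size $b'\le b$. To leading order, only the windows starting in the first group contribute to its tree sum and to the edges joining the two groups. These windows meet the first group in its last $l$ elements, for $l=1,\dots,b$. Formula (2) diagonalizes these nested sets simultaneously. With the harmonic numbers $H_s$, the two factors for $G$ are

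$$
\prod_{s=2}^b\frac{s-1}s(H_b-H_{s-1})\qquad\text{and at most}\qquad\varepsilon b'H_b .
$$

For a competing design, reassign the $b$ observations of each such group. Use $b-1$ of them on the first window starting in the group and one on the last. The first window contains the whole group, and the last contains the whole next group. The two factors become

$$
\frac{(b-1)^{b-1}}{b^b}\ge\frac1{eb}\qquad\text{and at least}\qquad\varepsilon b' .
$$

The factors belonging to the singletons are unchanged. It follows that

$$
\mathcal W(m,k)^{m-1}\le\Bigl(e\,H_b\prod_{s=2}^b(H_b-H_{s-1})\Bigr)^{t}.
$$

Since $H_b-H_{s-1}\le\log\frac b{s-1}$ and $\log\log(1/v)$ is decreasing,

$$
\log\mathcal W(m,k)\le\frac{tb}{m-1}\Bigl(\frac{1+\log H_b}b+\int_0^{1-1/b}\log\log\frac1v\,dv\Bigr).
$$

If $k\to\infty$ and $k/m\to0$, then $tb/(m-1)\to1$ and the bracket tends to $-\gamma$. ∎
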